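# A worst case analysis of budgeted parallel tree search

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted search a worker explores at most $b$ nodes of a subtree and then hands its unexplored nodes back to a master, at the price of one restart each. Avis and Devroye showed that a conditional Galton-Watson tree with $n$ nodes and finite offspring variance causes about $n/\mu_b$ restarts, where $\mu_b$ is of order $\sqrt b$. They asked what happens on other trees. We give a randomized search order that causes at most $10n/\mu_b$ restarts in expectation on *every* tree, with $\mu_b$ computed from the degree frequencies of that tree. For $b=o(\sqrt n/\log n)$, no algorithm does better than $(1-o(1))n/\mu_b$ on all trees with those frequencies.

We also account for idle workers. With $p$ workers and restart cost $r\le h$, the best worst case expected time of budgeted search on binary trees with at most $n$ nodes and $h$ levels, where $h\le n<2^h$, is
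$$\min\{n,\; n/p+(rn/p)^{2/3}h^{1/3}+rh\}$$
up to a power of $\log n$. The middle term of the sum can make budgeting polynomially slower than job stealing.

## 1 Introduction

Many enumeration codes traverse a very large tree that is known only through an oracle listing the children of a node. Disjoint subtrees can be given to different processors, but their sizes are unknown, so the work must be redistributed during the run. Methods in which a busy processor gives away part of its work and keeps the rest have a good worst case theory. See Karp and Zhang (1993), Blumofe and Leiserson (1999) on job stealing, and Acar et al. (2018) on heartbeat scheduling.

Avis and Jordan (2015, 2017) use a simpler method called *budgeting*. A worker receives one node and searches below it until a budget runs out. It then returns all of its unexplored nodes and keeps nothing. The method needs almost no changes to a sequential code and scales well in practice. It loses time in two ways: every returned node must be restarted, and workers stand idle when no returned node is available.

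Avis and Devroye (2017) analyzed the first loss on a critical Galton-Watson tree conditioned to have $n$ nodes. If the offspring variance $\sigma^2$ is finite and the budget $b$ is large and fixed, there are about $\sigma n\sqrt{\pi/(8b)}$ restarts. They observed similar behaviour on trees from applications and asked whether such results hold for other classes of trees. Related work also assumes a random tree. Brázdil et al. (2010) study the memory used by online search orders, and Bodini, Coti and David (2016) study the parallel generation of Galton-Watson trees. For a general tree with $h$ levels and maximum degree $\Delta$ there is the obvious bound of $O(1+\Delta hn/b)$ restarts, which says nothing once $h\ge b$.

We answer the question for the class of all trees. Some change in the algorithm is needed, since a deterministic search can be forced to restart at almost every leaf of a large tree. We show that it is enough to randomize the order in which a worker visits its nodes. One order, which uses neither the budget nor any prior knowledge of the tree, makes the formula of Avis and Devroye an upper bound on the expected number of restarts for every tree, up to a factor 10. So, up to this factor, Galton-Watson trees are the hardest inputs with their degree frequencies.

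We then treat the two losses together. A simple rule for varying the budget gives a bound on the running time for every tree. For binary trees whose height bound is at least the restart cost, we prove a lower bound that matches up to logarithmic factors. It holds for all search orders and all ways of choosing budgets.

Several of our tools are borrowed. Cutting at randomly shifted levels comes from the shifting technique of Baker (1994), and the use of one shift for all dyadic scales from Arora (1998). The lower bound on time uses the tree of Kesten (1986) and the change of measure of Lyons, Pemantle and Peres (1995). It also hides the rest of the computation behind one leaf among many, a standard device in online scheduling (see, e.g., Agrawal et al., 2026).

Section 2 describes budgeting and the new search order, and Section 3 states the results. Section 4 bounds the number of nodes that a worker holds and collects some random walk estimates. Sections 5 and 6 contain the proofs for restarts and for running time. Section 7 compares budgeting with job stealing.

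## 2 Budgeted tree search

Let $T$ be a finite rooted ordered tree. The *degree* $d(v)$ of a node $v$ is its number of children. To *probe* $v$ is to learn its children. Every node must be probed exactly once.

A master keeps a job list $L$, which initially holds the root. A *job* removes one node from $L$, its start node, and this node forms its initial *frontier*. The job then repeatedly probes a frontier node and replaces it by its children. It makes at least one probe. When it ends, its whole frontier is returned to $L$, and no node is returned earlier. A job that returns at least one node is *interrupted*. The number of restarts $R$ is the total number of jobs, so $R-1$ nodes are returned.

Ordinary depth first search can do badly. Attach an extra leaf to each node of a long path, and order the children so that the search always follows the path. A job with budget $b$ descends $b$ levels and returns $b$ leaves, and $R$ is about half the size of the tree.

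Our search postpones some nodes by placing them on a second stack. To choose them we give each node a label $y$ and a weight $w$. The root has label $U$, a random 2-adic integer. In other words, the binary digits of $U$ are independent fair bits, generated from the least significant one as they are needed. If $v$ has children $c_0,\dots,c_{d(v)-1}$, then
$$y(c_j)=y(v)+j,$$
and $w(c_j)$ is the least power of two that divides none of $y(v)+1,\dots,y(v)+j$. We count 1 as a power of two, so $w(c_0)=1$. All weights are finite almost surely. A node keeps its label when it is returned to $L$.

**Algorithm 1.** Budgeted search with two stacks

```
procedure search(start_node, b)
    S ← [start_node];  P ← [ ];  count ← 0
    while count < b and (S or P is not empty) do
        if S is not empty then v ← pop(S) else v ← pop(P)
        probe v;  count ← count + 1
        for j = 0, ..., d(v) − 1 do
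            if w(c_j) > |P| + 1 then push(P, c_j) else push(S, c_j)
    return all nodes of S and P
```

With $P$ unused this is depth first search, last child first. In the example above the path then runs through the children $c_1$, whose weights are at least 2. Algorithm 1 postpones each path node until its sibling leaf has been probed, and the frontier never has more than two nodes.

## 3 The worst case model and our main results

The tree $T$ is arbitrary but fixed before the search begins. Let $n$ be its size, let $\xi$ be the degree of a uniformly random node, and let $\sigma^2$ be the variance of $\xi$. Note that $\mathbf E\xi=1-1/n$. A tree is *binary* if all degrees are at most 2, and then $\sigma\le1$. Let $N$ be the size of an unconditional Galton-Watson tree with offspring distribution $\xi$. Following Avis and Devroye, put
$$\mu_b=\mathbf E\min(N,b).$$

**Theorem 1.** *For every tree $T$ and every budget $b\ge1$, Algorithm 1 satisfies*
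$$\mathbf ER\le\frac{10\,n}{\mu_b}\qquad\text{and}\qquad \mathbf ER\le1+\frac nb+\frac{3\sigma n}{\sqrt b}.$$

For the lower bounds we allow any *strategy*. A strategy decides which jobs to start, which nodes they probe and when they end. It may use random bits and everything that any worker has seen so far.

**Theorem 2.** *Let $T$ have $n$ nodes, $n_0$ leaves and $D$ distinct degrees. Let $\mathcal T$ be the set of ordered trees that have as many nodes of each degree as $T$. Consider a strategy whose jobs make at most $b$ probes each.*

*(i) On a uniformly random tree of $\mathcal T$, for $0<\epsilon<1$,*
$$\mathbf P\{R\le(1-\epsilon)n/\mu_b\}\le(n+1)^{D+1}e^{-\epsilon^2n/(2b)}.$$

*(ii) If the strategy is deterministic and uses $p$ workers, then $R\ge n_0-pb$ on some tree of $\mathcal T$.*

Thus for $b=o(n/(D\log n))$, the least possible value of $\max_{\mathcal T}\mathbf ER$ lies between $(1-o(1))n/\mu_b$ and $10n/\mu_b$. No moment condition is needed. Since $D\le\sqrt{2n}+1$, this covers $b=o(\sqrt n/\log n)$ for all trees. For bounded degrees it covers $b=o(n/\log n)$.

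To measure time, suppose there are $p$ workers, each running at most one job at a time. A job first takes $r\ge1$ steps to restart, and then one step per probe. Let $M$ be the number of steps needed to probe the whole tree. The root is on level 1.

We use the following master. It never leaves a worker idle while $L$ is nonempty. A job that is assigned after $m$ probes have been made in total, and whose start node is on level $i$, receives the budget
$$b=1+\left\lfloor\left(\frac{rm}{pi}\right)^{2/3}\right\rfloor. \tag{1}$$
This rule needs no advance knowledge of the size, height or degrees of the tree.

**Theorem 3.** *Let $p\ge1$ and $1\le r\le h$.*

*(i) On every tree with $n$ nodes and at most $h$ levels, Algorithm 1 with the budgets (1) satisfies*
$$\mathbf EM\le\frac np+(7+11\sigma)\left(\frac{rn}p\right)^{2/3}h^{1/3}+3rh.$$

*(ii) There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $h\le n<2^h$. For every strategy, with no restriction on its budgets, there is a binary tree with at most $n$ nodes and at most $h$ levels on which*
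$$\mathbf EM\ge\frac c{(\log n)^C}\,\min\left\{n,\ \frac np+\left(\frac{rn}p\right)^{2/3}h^{1/3}+rh\right\}.$$

The minimum with $n$ is necessary, because a single job finishes in time $n+r\le 2n$. For bounded $\sigma$, part (i) gives $\mathbf EM=(1+o(1))n/p$ whenever $r^2h=o(n/p)$.

## 4 Preliminary results: the two stacks and a random walk

The first lemma is deterministic. It says that a large frontier contains many nodes of large weight.

**Lemma 1.** *Between any two probes of Algorithm 1, and when it ends, we have for every power of two $K$*
$$|S|+|P|\le2K-1+2\,|\{v\in P:w(v)>K\}|.$$

*Proof.* Number the positions in each stack $1,2,\dots$ from the bottom. The node in position $i$ of $P$ was pushed when $|P|=i-1$, so its weight exceeds $i$. Hence at most $K-1$ nodes of $P$ have weight at most $K$. It remains to show that $|S|\le|P|+1$.

This is clear before the first probe and when $S$ is empty. Otherwise let $z$ be the last node popped from $P$, or the start node if there is none. The stack $S$ was empty just after $z$ was popped, and $P$ has not shrunk since then. Let $c$ be the top node of $S$. It is a descendant of $z$, and every node after $z$ on the path from $z$ to $c$ was pushed onto $S$. The weights of these nodes are therefore at most the current value of $|P|+1$.

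Let $K'$ be the largest power of two not exceeding $|P|+1$. Each of these weights divides $K'$, so none of $y(z)+1,\dots,y(c)$ is a multiple of $K'$. Thus
$$y(c)-y(z)\le K'-1\le|P|.$$
Regard $z$ as having had position 1 in $S$. If a node has position $i$ and its child $c_j$ is pushed onto $S$, then $c_j$ has position at most $i+j$. Summing along the path gives $|S|\le1+y(c)-y(z)\le|P|+1$. $\square$

Let $Z_K$ be the number of nonroot nodes of $T$ whose weight exceeds $K$. No node is returned twice. So by Lemma 1, any set of at most $x$ jobs returns at most
$$(2K-1)x+2Z_K \tag{2}$$
nodes, whatever their budgets. Now $w(c_j)>K$ exactly when $K$ divides one of $y(v)+1,\dots,y(v)+j$. Since $y(v)$ is uniform modulo $K$, this has probability $\min(1,j/K)$. Therefore
$$\mathbf EZ_K=n\,\mathbf E\sum_{j=0}^{\xi-1}\min\left(1,\frac jK\right)\le\frac{n\,\mathbf E\{\xi(\xi-1)\}}{2K}\le\frac{n\sigma^2}{2K}. \tag{3}$$
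The last step uses $0\le\mathbf E\xi\le1$.

**Lemma 2.** *Fix $x>0$. Run Algorithm 1 with arbitrary budgets, which may depend on the course of the search. If there are never more than $x$ interrupted jobs, then*
$$\mathbf ER\le1+x+3\sigma\sqrt{nx}.$$

*Proof.* Put $a=\sigma\sqrt{n/x}$. By (2) and (3),
$$\mathbf ER\le1+x\,(2K-1+a^2/K).$$
If $a<1$, take $K=1$. Otherwise take a power of two $K\in[a/2,a]$, for which $2K+a^2/K\le3a$. $\square$

The next lemma is used only for Theorem 3(ii). Call a Galton-Watson tree *fair* if each node has 0 or 2 children with probability $1/2$ each. The probability $q_d$ that it reaches depth $d$ satisfies $q_{d+1}=q_d-q_d^2/2$. Hence $1/q_{d+1}\ge1/q_d+1/2$ and $q_d\le2/d$.

*Kesten's tree* has an infinite path from the root, called the spine. Each spine node has two children. One of them, chosen uniformly, continues the spine, and the other is the root of an independent fair tree. A *forest of order $x$* consists of $x$ trees. One, chosen uniformly, is Kesten's tree, and the others are independent fair trees. Its expected number of nodes at depth $d$ is $x+d$.

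Probe such a forest in any adaptive order. A node is *pending* if it is unprobed and is either a root or a child of a probed node. Let $Q_t$ be the number of pending nodes after $t$ probes, so that $Q_0=x$.

**Lemma 3.** *(a) Given the first $t$ answers, the spine passes through a uniformly random pending node, and the subtrees at the other pending nodes are fair trees. Moreover $1/Q_t$ is a supermartingale.*

*(b) Let $d\ge1$ and $0<\epsilon\le1$. With probability at least $1-13\epsilon$, every time $t$ by which a node at depth $d$ has been probed satisfies $t>\epsilon^2d^2$ and $Q_t>\epsilon^2d$.*

*Proof.* Fix a sequence of $t$ answers and one of the resulting pending nodes $v$. The probability that these answers occur and the spine passes through $v$ is $2^{-t}/x$. Indeed, the choice of Kesten's tree contributes $1/x$. Each probed ancestor of $v$ contributes $1/2$ for the direction of the spine, and each other probed node contributes $1/2$ for its degree. The subtrees at the other pending nodes are unconstrained.

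So the answers have probability $2^{-t}Q_t/x$, and $Q_t$ moves from $q$ to $q\pm1$ with probability $(q\pm1)/(2q)$. This proves (a).

It also shows that $x\,\mathbf E\{1/Q_t\}$ is the probability that a simple random walk started at $x$ stays positive for $t$ steps. By reflection, this is the probability that a walk started at 0 lies in $(-x,x]$ at time $t$. That is a sum of $x$ point probabilities, each at most $1/\sqrt{t+1}$. Thus
$$\mathbf E\{1/Q_t\}\le1/\sqrt{t+1}.$$

Let $t_0=\lfloor\epsilon^2d^2\rfloor$. If a node at depth $d$ is among the first $t_0$ probed, then at least $d/2$ of these $t_0$ nodes have subtrees of height at least $d/2$. By (a), the expected number of such nodes is at most
$$\sum_{t<t_0}\left(\mathbf E\{1/Q_t\}+\frac4d\right)\le2\sqrt{t_0}+\frac{4t_0}d\le6\epsilon d.$$
By Markov's inequality, depth $d$ is probed by time $t_0$ with probability at most $12\epsilon$. Finally, the maximal inequality for nonnegative supermartingales gives
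$$\mathbf P\Big\{\min_{t\ge t_0}Q_t\le\epsilon^2d\Big\}\le\frac{\epsilon^2d}{\sqrt{t_0+1}}\le\epsilon.\qquad\square$$

## 5 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* An interrupted job makes $b$ probes, so there are at most $n/b$ such jobs. Lemma 2 gives the second inequality.

For the first, note that $\mu_b\le\mathbf EN=n$. If $n\le b$, then $R=1$ and we are done. Otherwise $1\le n/b$, and (2) gives
$$\mathbf ER\le\frac{2Kn}b+2\,\mathbf EZ_K \tag{4}$$
for every power of two $K$.

Put $s=e^{-1/b}$ and $u=1-\mathbf Es^N\in(0,1)$. Decomposing the Galton-Watson tree at its root gives $1-u=s\,\mathbf E(1-u)^\xi$. Since $\mathbf E\xi\le1$ and $1-u\le s$,
$$
\begin{aligned}
u\,\mathbf E\sum_{j=0}^{\xi-1}\big(1-(1-u)^j\big)&=u\,\mathbf E\xi-1+\mathbf E(1-u)^\xi\\
&\le(1-u)\left(\frac1s-1\right)\le1-s\le\frac1b.
\end{aligned}
$$
By concavity,
$$1-(1-u)^j\ge1-e^{-uj}\ge(1-e^{-uK})\min(1,j/K).$$
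The equality in (3) now gives $\mathbf EZ_K\le n/\big(bu(1-e^{-uK})\big)$, and (4) becomes
$$\mathbf ER\le\frac{2n}{bu}\left(uK+\frac1{1-e^{-uK}}\right).$$
Choose $K$ with $1/2<uK\le1$. The bracket is convex in $uK$ and is less than $3.05$ at both ends of this range. Concavity also gives $1-e^{-N/b}\ge(1-e^{-1})\min(N,b)/b$, and so $bu\ge(1-e^{-1})\mu_b$. Since $6.1/(1-e^{-1})<10$, the theorem follows. $\square$

*Proof of Theorem 2.* For (i) we may fix the random bits of the strategy. Let $\xi_{i,t}$, $i,t\ge1$, be independent copies of $\xi$. Number the jobs in the order in which they start, and answer the $t$-th probe of job $i$ with $\xi_{i,t}$ children. Every probe receives a fresh value, so this generates an unconditional Galton-Watson tree $T'$.

Job $i$ makes at most $\min(N_i,b)$ probes, where
$$N_i=\min\{t:(\xi_{i,1}-1)+\dots+(\xi_{i,t}-1)=-1\}.$$
The $N_i$ are independent copies of $N$. Let $k=\lfloor(1-\epsilon)n/\mu_b\rfloor$. If $|T'|=n$ and $R\le k$, then
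$$\sum_{i\le k}\frac{\min(N_i,b)}b\ge\frac nb.$$
The terms lie in $[0,1]$ and their sum has mean at most $(1-\epsilon)n/b$. By Chernoff's bound, this event has probability at most
$$\big((1-\epsilon)e^{\epsilon}\big)^{n/b}\le e^{-\epsilon^2n/(2b)}.$$

Given $T'\in\mathcal T$, the tree $T'$ is uniform on $\mathcal T$. By the cycle lemma (see Dwass, 1969), $\mathbf P\{T'\in\mathcal T\}$ is $1/n$ times the probability that $n$ independent copies of $\xi$ have exactly the degree counts of $T$. There are at most $(n+1)^D$ possible vectors of counts. That of $T$ equals the mean and is the most likely one (Cover and Thomas, 2006, Section 11.1). Hence $\mathbf P\{T'\in\mathcal T\}\ge(n+1)^{-D-1}$, which proves (i).

For (ii), answer the first $n-n_0$ probes with the positive degrees of $T$, ordering simultaneous probes arbitrarily. Answer all later probes with 0. This defines a tree of $\mathcal T$. After the first $n-n_0$ probes, all $n_0$ leaves are known and none has been probed. The jobs then running can probe at most $pb$ of them. Each remaining leaf is the start node of a job. $\square$

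The coupling in (i) also shows that the new order costs nothing on Galton-Watson trees. For any offspring distribution, a job that runs until its budget or its frontier is exhausted makes the same number of probes, and returns the same number of nodes, in every search order. So the limit $R/n\to1/\mu_b$ of Avis and Devroye holds for Algorithm 1 too. Brázdil et al. (2010) make a similar observation about memory.

## 6 Proof of Theorem 3

### The upper bound

Write $A=(rn/p)^{2/3}h^{1/3}$. We use the argument of Graham (1969). Take the job that ends last, then the job that returned its start node, and so on back to the root. At each step either one of these jobs is running, or $L$ is nonempty and all workers are busy. The start nodes of these jobs lie on distinct levels. Hence
$$M\le\frac{n+rR}p+\sum_{i=1}^h\left(r+1+\left(\frac{rn}{pi}\right)^{2/3}\right)\le\frac{n+rR}p+2rh+3A. \tag{5}$$

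Put $x=n^{1/3}(ph/r)^{2/3}$, so that $r\sqrt{nx}/p=A$. We group the interrupted jobs by the value of $m$ in (1).

Consider those with $a<m\le2a$, where $a=2^jp<n$ and $j\ge0$. Apart from the last such job of each worker, they make at most $a$ probes in total. Each makes at least $(ra/(ph))^{2/3}$ probes. Since $a\ge p$ and $h\ge r$, their number is at most
$$p+a^{1/3}(ph/r)^{2/3}\le2a^{1/3}(ph/r)^{2/3}.$$
These bounds sum to at most $10x$. In the same way, the jobs with $m\le p$ number at most $\min(2p,n)\le2x$.

So at most $\min(n,12x)$ jobs are interrupted. Lemma 2 gives $\mathbf ER\le1+(1+3\sigma)\sqrt{12nx}$. Substituting this in (5) proves part (i).

### A gadget for the lower bound

The hard tree is built from many gadgets. A few of them contain a large shallow subtree, and one leaf of one such subtree leads to the rest of the tree. To find that leaf quickly, a strategy must interrupt jobs inside these rare gadgets. We arrange that a job learns that its gadget is rare only by building up a large frontier.

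Let $\kappa\ge1$ be an integer, and put
$$k=2^\kappa,\qquad\lambda=400\kappa,\qquad\eta=\lambda^{-9},\qquad\theta=\eta k^2.$$
We first define an infinite random binary tree $G$. For $0\le j<\kappa$, let $H_j$ be a binary tree of minimum height with $\lambda2^j+1$ leaves and no node of degree 1. Take $\lambda$ independent forests of order $2^j$ and one further node $e_j$, the *exit*. Identify the roots of these forests and the exit with the leaves of $H_j$ by a uniformly random bijection. The exit $e_j$ has one child, the root of $H_{j+1}$.

The last tree $H_\kappa$, the *crown*, is a complete binary tree with $k^2$ leaves. The root of $G$ is that of $H_0$. All random choices are independent. The depth of a forest node is always measured within its forest.

For $0\le j\le\kappa$, the *gadget of scale $j$* is obtained from $G$ by turning all forest nodes at depth $2^j$ into leaves and, if $j<\kappa$, turning $e_j$ into a leaf. Its expected size is $O(\kappa^24^j)$. A gadget of scale $\kappa$ is *full*. Only full gadgets have a crown.

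Probe $G$ from its root in any adaptive order, and let $F_t$ be the size of the frontier after $t$ probes. Let $\rho_t$ be the least $j\ge0$ such that these probes include no forest node at depth $2^j$ and, if $j<\kappa$, do not include $e_j$. The first $t$ answers are then the same in $G$ and in the gadgets of all scales $j$ with $\rho_t\le j\le\kappa$.

**Lemma 4.** *With probability at least $0.99$, we have $\rho_t\le\kappa$ and $F_t\ge\eta2^{\rho_t}$ for all $t\le\theta$.*

*Proof.* Fix $j<\kappa$. Let $\tau$ be the first time at which $e_j$ has been probed and $F_t\le2^j/\lambda^2$. We claim that $\mathbf P\{\tau<\infty\}\le2/\lambda$.

The exit and the $\lambda$ Kesten trees attached to $H_j$ occupy their $\lambda+1$ leaves in a uniformly random order. The search does not depend on this order until it probes one of these leaves. So the exit is the first of them to be probed with probability at most $1/(\lambda+1)$. If it is not the first and $\tau<\infty$, then the spine of one of the $\lambda$ forests passes through the frontier at time $\tau$.

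Fix one of these forests, and condition on all bijections and all other forests. The search becomes an adaptive search of this forest, which we extend arbitrarily if it stops. The number of probes made in the forest by time $\tau$ is a stopping time for this search. Let $Q$ be the number of pending nodes of the forest at time $\tau$. At most $2^j/\lambda^2$ of them are in the frontier. By Lemma 3(a) and optional stopping, the spine passes through one of these with probability at most
$$\frac{2^j}{\lambda^2}\,\mathbf E\{1/Q;\ \tau<\infty\}\le\frac1{\lambda^2}.$$
Summing over the $\lambda$ forests proves the claim.

Next apply Lemma 3(b), with $\epsilon=\lambda^{-3}$, to each of the $\lambda\kappa$ forests and each $d=1,2,4,\dots,k$. All the exceptional events so far have total probability at most
$$\frac{2\kappa}\lambda+\frac{13\kappa(\kappa+1)}{\lambda^2}<0.01.$$
Suppose that none occurs, and let $t\le\theta$. Probing a forest node at depth $k$ takes more than $\lambda^{-6}k^2$ probes, so $\rho_t\le\kappa$. Since $G$ is infinite, $F_t\ge1$, which settles the case $\rho_t=0$.

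Otherwise let $j=\rho_t-1$. If $e_j$ has been probed, then $F_t>2^j/\lambda^2\ge\eta2^{\rho_t}$. If not, a node at depth $2^j$ has been probed in some forest, attached to $H_i$ say. This forest has $Q>\lambda^{-6}2^j$ pending nodes. All of them except possibly its $2^i$ roots are in the frontier, so $Q\le F_t+2^i$. Either $i=0$ or $e_{i-1}$ has been probed, and in both cases $2^i\le2\lambda^2F_t$. Hence
$$F_t\ge\frac Q{3\lambda^2}\ge\frac{2^{\rho_t}}{6\lambda^8}\ge\eta2^{\rho_t}.\qquad\square$$

### The hard tree

Let $m\ge100$ and $s\ge1$ be integers. A *stage* starts with a binary tree of minimum height with $mk$ leaves and no node of degree 1. Each leaf $g$ is the root of a gadget, cut from its own independent copy of $G$. One gadget $I$, chosen uniformly, is full. The others have independent scales $\ell_g\in\{0,\dots,\kappa\}$ with
$$\mathbf P\{\ell_g\ge j\}=2^{-j},\qquad0\le j\le\kappa.$$
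A uniformly random leaf of the crown of $I$ is the *key* of the stage.

The tree $T$ consists of $s$ independent stages. Each key is given one child, which is the root of the next stage, or a leaf after the last stage. A gadget of random scale has expected size $O(\kappa^2k)$. Therefore
$$\mathbf E|T|=O(\kappa^2smk^2),\qquad T\text{ has at most }k+O\big(s(\kappa^2+\log m)\big)\text{ levels}. \tag{6}$$

Fix a deterministic strategy. Let $t_i$ be the step at which the key of stage $i$ is probed, with $t_0=0$. Nodes of stage $i$ are probed only after step $t_{i-1}$.

The *owner* of a gadget is the job that probes its root. The gadget is *broken* when its owner ends and returns some of its nodes. Until then no other job can probe it. A gadget of stage $i$ is *broken early* if this happens by time $t_{i-1}+\theta$. Let $W_g$ be the number of nodes of gadget $g$ returned by its owner, and put
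$$Y_i=\sum_{g\ne I}\min(W_g,2^{\ell_g}),$$
where the sum is over the gadgets of stage $i$.

**Lemma 5.** *For every stage $i$:*

*(a) $\mathbf P\{t_i-t_{i-1}\ge\min(\theta,r)\}\ge1/2$.*

*(b) If $\mathbf P\{t_i-t_{i-1}\le\theta\}\ge1/2$, then $\mathbf EY_i\ge\eta mk/20$.*

*Proof.* Let $T^-$ be $T$ with the key of stage $i$ turned into a leaf. The runs on $T$ and $T^-$ agree until this key is probed. They probe it at the same step and in the same job.

Let $\nu$ be the number of full gadgets in stage $i$. Given $T^-$ and the scales, $I$ is uniform among these $\nu$ gadgets, and the key is uniform among the leaves of its crown. Call the key *exposed* if the owner of $I$ probes it by time $t_{i-1}+\theta$. Given $T^-$, the scales and $I$, this has probability at most $\theta/k^2=\eta$.

If the key is not exposed, then either $t_i-t_{i-1}>\theta$, or the key is probed by a job other than the owner. Such a job starts inside $I$, and so spends $r$ steps on its restart after time $t_{i-1}$. This proves (a).

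For (b), let $B$ be the number of full gadgets of stage $i$ that are broken early in the run on $T^-$. If $t_i-t_{i-1}\le\theta$ and the key is not exposed, then $I$ is one of them. So
$$\mathbf E\{B/\nu\}\ge1/2-\eta\ge0.49.$$
Let $B'$ be the number of full gadgets of stage $i$, other than $I$, that are broken early in the run on $T$. List the $B$ gadgets in the order in which they are broken. If $I$ is the $a$-th in this list and the key is not exposed, then the two runs agree until $I$ is broken, and $B'\ge a-1$. Hence
$$\mathbf EB'\ge(1-\eta)\,\mathbf E\,\frac{B(B-1)}{2\nu}\ge\frac13\left(\mathbf E\{B^2/\nu\}-1\right).$$
Since $\nu-1$ is binomial $(mk-1,1/k)$, we have $\mathbf E\{1/\nu\}\le1/m$. By the Cauchy-Schwarz inequality,
$$\mathbf E\{B^2/\nu\}\ge m\,(\mathbf E\{B/\nu\})^2\ge0.24\,m.$$
As $m\ge100$, it follows that
$$\mathbf EB'\ge0.07\,m. \tag{7}$$

We now show that breaking full gadgets forces the strategy to break many smaller ones. Fix a position $g$ in stage $i$. Condition on $I\ne g$ and on all random choices except $\ell_g$ and the copy of $G$ at $g$. Run the strategy with the uncut tree $G$ at $g$, until $g$ is broken or time $t_{i-1}+\theta$ is reached. This is an adaptive search of $G$ with $t\le\theta$ probes, and it does not depend on $\ell_g$.

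On the event of Lemma 4, this run is the actual run whenever $\ell_g\ge\rho_t$, and in particular when $g$ is full. So if $g$ is broken early when it is full, then it is broken with $W_g=F_t\ge\eta2^{\rho_t}$ whenever $\ell_g\ge\rho_t$. The latter event has probability $2^{-\rho_t}$. Averaging, we obtain
$$\mathbf E\{\min(W_g,2^{\ell_g})\mid I\ne g\}\ge\eta\,\big(\mathbf P\{g\text{ is broken early}\mid I\ne g,\ \ell_g=\kappa\}-0.01\big).$$
Multiply by $\mathbf P\{I\ne g\}=k\,\mathbf P\{I\ne g,\ \ell_g=\kappa\}$ and sum over the $mk$ positions. By (7),
$$\mathbf EY_i\ge\eta\,(k\,\mathbf EB'-0.01\,mk)\ge\eta mk/20.\qquad\square$$

### Choice of parameters

Put
$$q=\left(\frac{rn}{ph}\right)^{1/3},\qquad a=\min\left\{\sqrt{n/h},\ \max(\sqrt r,q)\right\},\qquad\Lambda=C_0(\log_2n)^{22},$$
where $C_0$ is a large absolute constant. The minimum in Theorem 3(ii) is at most $n/p+2ha^2$. A balanced binary tree with $n$ nodes has at most $h$ levels and forces $M\ge n/p$. It therefore suffices to force time $ha^2$, up to a constant and a power of $\log n$.

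If $a\le\Lambda$, a path with $h$ nodes does this. If $a>h$, then $q\ge a>r$, so $n/p=hq^3/r\ge ha^2$ and the balanced tree does it. We may thus assume $\Lambda<a\le h$.

Let $k$ be the power of two in $(a/20,a/10]$, and let
$$m=\lfloor n/(hk^2)\rfloor\ge100,\qquad s=\lfloor h/\Lambda\rfloor\ge1.$$
By (6), for large $C_0$ the tree $T$ has at most $h$ levels, and
$$\mathbf P\{|T|>n\}=O(\kappa^2/\Lambda). \tag{8}$$

For a fixed deterministic strategy, define
$$V_1=\frac1{sk^2}\sum_{i=1}^s\min(t_i-t_{i-1},\theta),\qquad V_2=\frac1{smk}\sum_{i=1}^sY_i.$$
Clearly $V_1\le1$. The sum of the $Y_i$ is bounded by a sum of fewer than $smk$ independent variables $2^{\ell_g}$. Each has mean at most $\kappa+1$ and second moment at most $2k$. Hence $\mathbf EV_2^2=O(\kappa^2)$.

We claim that one of $V_1,V_2$, call it $V$, satisfies
$$M\ge sk^2V\qquad\text{and}\qquad\mathbf EV\ge\eta/40. \tag{9}$$
The first inequality always holds for $V_1$. There are three cases.

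- If $r\ge k^2$, then Lemma 5(a) gives $\mathbf EV_1\ge\eta/2$.
- If at least half of the stages have $\mathbf P\{t_i-t_{i-1}\le\theta\}<1/2$, then $\mathbf EV_1\ge\eta/4$.
- Otherwise Lemma 5(b) gives $\mathbf EV_2\ge\eta/40$. Here $r<k^2\le a^2$, so $a\le q$ and $rmk/p\ge q^3/(2k)\ge k^2$. Every returned node costs some worker $r$ steps. Thus $M\ge(r/p)\sum_iY_i\ge sk^2V_2$.

This proves (9). By (8) and the Cauchy-Schwarz inequality,
$$\mathbf E\{V;\ |T|>n\}=O(\kappa^2/\sqrt\Lambda).$$
Since $\eta=(400\kappa)^{-9}$ and $\kappa\le\log_2n$, this is at most $\eta/80$ when $C_0$ is large. Therefore, for an absolute constant $c'>0$,
$$\mathbf E\{M;\ |T|\le n\}\ge\frac{\eta sk^2}{80}\ge\frac{c'\,ha^2}{(\log n)^{31}}.$$
This holds for every deterministic strategy, and so, by averaging, for every randomized one. Hence some tree with at most $n$ nodes and at most $h$ levels has at least this expected time. Theorem 3 is proved. $\square$

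## 7 Discussion

Theorem 3 measures the cost of workers that keep nothing. Suppose instead that a worker runs ordinary depth first search on a binary tree. After every $r$ probes, if its stack holds at least two nodes, it gives away the bottom one and continues. This is essentially heartbeat scheduling (Acar et al., 2018), a variant of job stealing, and it has $R\le1+n/r$.

To bound its time, follow the first unprobed node on the path to the last node probed. Its position in its stack rises by at most one per level. Within any $r$ probes by its worker, it is probed, is given away, or moves down one position. So it spends $O(rh)$ steps outside $L$, and $M=O(n/p+rh)$. For $p=r=h=n^{1/3}$ this is $O(n^{2/3})$. By Theorem 3 the best worst case time for budgeting is then $n^{7/9+o(1)}$, even if the master sees every probe and can interrupt workers at will.

Lemma 1 also applies to a single search without a budget. The calculation of Lemma 2 with $x=1$ shows that every tree can be traversed, probing each node once, with a largest frontier of expected size at most $1+3\sigma\sqrt n$. The adversary of Theorem 2(ii) forces any deterministic search to hold all the leaves at once.

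Our upper bounds are on expectations, and we do not claim that $R$ is concentrated on every tree. They assume a fixed tree, which excludes pruning that depends on the search order. They also assume that a job can move to any node of its own frontier at no cost. A memoryless reverse search code would have to store those nodes, and we have not tested Algorithm 1 experimentally.

Two questions remain. We do not know the correct logarithmic factor in Theorem 3. Nor do we know whether some search order replaces the factor 10 in Theorem 1 by $1+o(1)$ for large budgets. That would make Galton-Watson trees exactly the worst case.

## 8 References

U. A. Acar, A. Charguéraud, A. Guatto, M. Rainey and F. Sieczkowski, "Heartbeat scheduling: provable efficiency for nested parallelism," in: *Proceedings of PLDI*, pp. 769–782, 2018.

K. Agrawal, O. Druzgal, M. Prabhu and J. Zhao, "Non-clairvoyant scheduling is hard even for trees," arXiv:2610.11006, 2026.

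S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *Journal of the ACM*, vol. 45, pp. 753–782, 1998.

D. Avis and L. Devroye, "An analysis of budgeted parallel search on conditional Galton-Watson trees," arXiv:1703.10731, 2017.

D. Avis and C. Jordan, "mplrs: a scalable parallel vertex/facet enumeration code," arXiv:1511.06487, 2015.

D. Avis and C. Jordan, "mts: a light framework for parallelizing tree search codes," arXiv:1709.07605, 2017.

B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *Journal of the ACM*, vol. 41, pp. 153–180, 1994.

R. D. Blumofe and C. E. Leiserson, "Scheduling multithreaded computations by work stealing," *Journal of the ACM*, vol. 46, pp. 720–748, 1999.

O. Bodini, C. Coti and J. David, "Parallel Galton Watson process," arXiv:1606.06629, 2016.

T. Brázdil, J. Esparza, S. Kiefer and M. Luttenberger, "Space-efficient scheduling of stochastically generated tasks," arXiv:1004.4286, 2010.

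T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd edition, Wiley, Hoboken, 2006.

M. Dwass, "The total progeny in a branching process and a related random walk," *Journal of Applied Probability*, vol. 6, pp. 682–686, 1969.

R. L. Graham, "Bounds on multiprocessing timing anomalies," *SIAM Journal on Applied Mathematics*, vol. 17, pp. 416–429, 1969.

R. M. Karp and Y. Zhang, "Randomized parallel algorithms for backtrack search and branch-and-bound computation," *Journal of the ACM*, vol. 40, pp. 765–789, 1993.

H. Kesten, "Subdiffusive behavior of random walk on a random cluster," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 22, pp. 425–487, 1986.

R. Lyons, R. Pemantle and Y. Peres, "Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes," *Annals of Probability*, vol. 23, pp. 1125–1138, 1995.
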